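# A NONLINEAR SNEIBERG THEOREM: CALMNESS FOR K-CLOSED MULTIFUNCTIONS ON INTERPOLATION SCALES

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the calmness of a multifunction depends on the norms along a real interpolation scale $(\cdot,\cdot)_{\theta,q}$. The graph is assumed to be closed and K-closed. This holds for systems built from mappings that are Lipschitz in both endpoint norms and from arbitrary closed pointwise constraints in Lebesgue spaces. For $q<\infty$, we prove that the set of $\theta$ at which a global error bound holds is open and independent of $q$. For ordered couples and $q<\infty$, calmness at one point implies calmness at that point in slightly stronger norms. No convexity, differentiability, or uniqueness of solutions is needed. For a calmness constant $\kappa\ge1$, the admissible change of $\theta$ is of order $\kappa^{-q}$. It improves to $\kappa^{-1}$, and $q=\infty$ is allowed, if the multifunction is convex (global case) or L-subsmooth (local case). Both orders are optimal. Applications to error bounds in Lebesgue, Sobolev, and Hölder spaces are given.

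**Key words.** calmness, metric subregularity, error bound, subsmoothness, real interpolation

**AMS subject classifications.** 90C31, 49J52, 46B70

## 1. Introduction.

Let $M:Y\rightrightarrows X$ be a multifunction between Banach spaces, with the reference point of its graph translated to $(0,0)$. It is *calm* at $(0,0)$ with constant $\kappa$ if

$$d(x,M(0))\le\kappa\|y\|\tag{1.1}$$

for all $(y,x)\in\mathrm{Gr}(M)$ near $(0,0)$. We call it *globally calm* if (1.1) holds on the whole graph. Calmness is equivalent to metric subregularity of $M^{-1}$, and it underlies error bounds, exact penalties, and multiplier rules (see [6, 10]). Weakening the subsmoothness of Aussel, Daniilidis, and Thibault [2], Zheng and Ng [23] introduced L-subsmooth multifunctions and obtained coderivative conditions for their calmness. These conditions are exact in Asplund spaces.

Such criteria refer to one fixed pair of norms. A constraint system in function spaces, however, comes with a scale of norms, and the norm in which (1.1) can be verified is often not the one needed later. This leads to the question of the present paper: *does calmness in one norm of a scale force calmness in the neighboring norms?*

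For invertible linear operators the answer is the theorem of Sneiberg [18], whose version for the real method goes back to Zafran [22]. Extensions to operators that are bounded below, surjective, or Fredholm can be found in [1, 11, 12]. These properties all survive small perturbations of the operator. Calmness does not: for a bounded linear operator $T$, calmness of $T^{-1}$ means only that $T$ has closed range.

In the nonlinear case, the theorems of Meyers [13], Gehring [8], and Gröger [9] improve an integrability exponent under ellipticity, a reverse Hölder inequality, or strong monotonicity. Another line of work uses off-diagonal decay. It gives independence of $p$ for lower $\ell^p$ bounds of matrices [16, 20] and localized sensitivity for nondegenerate programs [17].

We give a positive answer for multifunctions without such structure. Besides closedness of the graph, we assume only a compatibility condition between the graph and the scale, called K-closedness. It is introduced in section 3 and verified for a large class of constraint systems. In section 4 we prove the following for such multifunctions.

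- For $q<\infty$, the set of $\theta$ for which $M$ is globally calm in the $(\theta,q)$-norms is open and does not depend on $q$. Every open subset of $(0,1)$ occurs.
- For ordered couples and $q<\infty$, calmness at a point passes to slightly stronger norms. It need not pass to weaker ones.
- The optimal width of these intervals is of order $\kappa^{-q}$ for large $\kappa$. It is of order $\kappa^{-1}$ under convexity in the global case and under L-subsmoothness in the local case. With these extra assumptions one may also start from $q=\infty$; without them one cannot.

In particular, for $q<\infty$, Sneiberg's theorem holds for nonlinear mappings that are Lipschitz in both endpoint norms (Corollary 4.5). Section 5 contains applications to error bounds.

The proof corrects a solution repeatedly, on finer and finer scales. Choosing or averaging cuts within a long block of scales is De Giorgi's slicing idea. The resulting recursion resembles Widman's hole filling [21]; see [14] for a treatment of Gehring's lemma by K-functionals. Those arguments estimate a given solution. Here a given nearest solution need not satisfy the desired estimate, so a new one has to be constructed.

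## 2. Preliminaries.

Let $(A_0,A_1)$ be a Banach couple with norms $\|\cdot\|_0,\|\cdot\|_1$, where $\|w\|_i=\infty$ if $w\notin A_i$. The couple is *ordered* if $A_1\subset A_0$. For $w\in A_0+A_1$, $0<\theta<1$, and $1\le q\le\infty$, put

$$K(t,w):=\inf_{w=w_0+w_1}(\|w_0\|_0+t\|w_1\|_1),\qquad \|w\|_{\theta,q}:=\big\|(2^{n\theta}K(2^{-n},w))_{n\in\mathbb Z}\big\|_{\ell^q}.$$

The elements of finite norm form the Banach space $A_{\theta,q}$. We use the following facts from [3, Chapter 3]. Reversing the couple replaces $\theta$ by $1-\theta$. If $q<\infty$, then $A_0\cap A_1$ is dense in $A_{\theta,q}$. For an ordered couple and $\sigma>\theta$, every $A_{\sigma,p}$ embeds continuously in every $A_{\theta,q}$.

Throughout, $(X_0,X_1)$ and $(Y_0,Y_1)$ are Banach couples, and $Z_i:=Y_i\times X_i$ carries the sum norm. Thus $K(t,(y,x))=K(t,y)+K(t,x)$. We consider a multifunction $M:Y_0+Y_1\rightrightarrows X_0+X_1$ whose graph $G$ is **closed in $Z_0+Z_1$ and contains $(0,0)$**. We write $M_{\theta,q}:Y_{\theta,q}\rightrightarrows X_{\theta,q}$ for the multifunction with graph $G\cap Z_{\theta,q}$.

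A mapping $g:X_0+X_1\to Y_0+Y_1$ is *$L$-Lipschitz on the couple* if

$$\|g(x)-g(x')\|_i\le L\|x-x'\|_i\quad\text{whenever }x-x'\in X_i,\quad i=0,1.$$

In that case $K(t,g(x)-g(x'))\le LK(t,x-x')$.

Let $N_c$ denote the Clarke normal cone. Following [23, Definition 3.2], a closed multifunction $F:Y\rightrightarrows X$ is *L-subsmooth* at $(0,0)$ if for each $\eta>0$ there is a neighborhood $U$ of $(0,0)$ such that

$$\langle v^*,y\rangle+\langle w^*,x-w\rangle\le\eta(\|y\|+\|x-w\|)\tag{2.1}$$

for all $(0,w),(y,x)\in\mathrm{Gr}(F)\cap U$ and all $(v^*,w^*)\in N_c(\mathrm{Gr}(F),(0,w))$ with $\|v^*\|,\|w^*\|\le1$.

Once $(\theta,q)$ is fixed, we abbreviate

$$\|w\|:=\|w\|_{\theta,q},\qquad a_n(w):=2^{n\theta}K(2^{-n},w),\qquad T_N(w):=\|(a_n(w))_{n\ge N}\|_{\ell^q}.$$

Each $a_n$ is a norm, and so is each tail $T_N$ on $A_{\theta,q}$.

The tails control the neighboring norms. Let $\sigma=\theta+\varepsilon\in(\theta,1)$, $p\in[1,\infty]$, and $N\in\mathbb Z$. Set

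$$R:=\lfloor1/\varepsilon\rfloor,\qquad \rho:=2^{\varepsilon R}\in[\sqrt2,2],\qquad N_k:=N+kR.\tag{2.2}$$

For a finite or infinite nonnegative sequence $s=(s_k)_{k\ge0}$, put $[s]:=\|(\rho^ks_k)_k\|_{\ell^p}$. Put also $[w]_N:=[(T_{N_k}(w))_{k\ge0}]$.

**LEMMA 2.1.** *With this notation,*

$$\Big[\Big(\sum_{j\ge k}s_j\Big)_k\Big]\le4[s],\tag{2.3}$$

$$2^{\varepsilon N}[w]_N\le4R^{(1/q-1/p)_+}\|w\|_{\sigma,p},\tag{2.4}$$

$$\|w\|_{\sigma,p}\le4R^{(1/p-1/q)_+}2^{\varepsilon N}(\|w\|+[w]_N).\tag{2.5}$$

*Proof.* Since $\sum_{j\ge0}\rho^{-j}\le4$, Young's inequality gives (2.3).

Note that $\|w\|_{\sigma,p}=\|(2^{\varepsilon n}a_n(w))\|_{\ell^p}$. For $k\in\mathbb Z$, consider the block $N_k\le n<N_{k+1}$. Let $s_k$ be the $\ell^q$ norm of $a_n(w)$ on this block, and let $s_k'$ be the $\ell^p$ norm of $2^{\varepsilon n}a_n(w)$ on it. Hölder's inequality gives

$$R^{-(1/q-1/p)_+}2^{\varepsilon N}\rho^ks_k\le s'_k\le R^{(1/p-1/q)_+}2^{\varepsilon N}\rho^{k+1}s_k.$$

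The left inequality, (2.3), and $T_{N_k}(w)\le\sum_{j\ge k}s_j$ yield (2.4). The right inequality yields (2.5) if we use $s_k\le T_{N_k}(w)$ for $k\ge0$ and $s_k\le\|w\|$ for $k<0$. □

## 3. K-closedness and subsmoothness of multifunctions.

The following notion extends Pisier's K-closedness of subspaces [15] to arbitrary sets.

**DEFINITION 3.1.** *A set $C\subset A_0+A_1$ is K-closed with constant $\Lambda\ge1$ if for all $c,c'\in C$ and $t>0$ there is $c''\in C$ such that*

$$\|c''-c\|_0+t\|c'-c''\|_1\le\Lambda K(t,c'-c).$$

*We call $M$ K-closed if its graph is K-closed.*

Exchanging $c$ and $c'$ and replacing $t$ by $1/t$ shows that the definition is unchanged when the couple is reversed. Singletons and the whole space are K-closed with constant 2.

**PROPOSITION 3.2.**

(i) *Let $A_0,A_1$ be weighted Lebesgue spaces of $\mathbb R^l$-valued functions on one $\sigma$-finite measure space. For arbitrary closed sets $C(\omega)\subset\mathbb R^l$, the set*

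$$C:=\{c\in A_0+A_1:\ c(\omega)\in C(\omega)\text{ a.e.}\}$$

*is closed and K-closed with constant 4.*

(ii) *Let $D\subset X_0+X_1$ and $C\subset Y_0+Y_1$ be closed and K-closed with constant $\Lambda$, and let $g$ be $L$-Lipschitz on the couple. Then*

$$M(y):=\{x\in D:\ g(x)+y\in C\}$$

*has a closed graph and is K-closed with constant $(1+2L)\Lambda$.*

*Proof.* (i) The set is closed because a convergent sequence has an a.e. convergent subsequence. Write $c'-c=d_0+d_1$ with $\|d_0\|_0+t\|d_1\|_1\le2K(t,c'-c)$. Let $c'':=c'$ where $|d_0|\ge|d_1|$, and $c'':=c$ elsewhere. Then $c''\in C$, $|c''-c|\le2|d_0|$, and $|c'-c''|\le2|d_1|$.

(ii) The graph is closed because $g$ is continuous in the sum norms. Given graph points $(y,x)$ and $(y',x')$, put $c:=g(x)+y$ and $c':=g(x')+y'$. Choose $x''\in D$ and $c''\in C$ by Definition 3.1, and let $y'':=c''-g(x'')$. Then $x''\in M(y'')$ and

$$\|y''-y\|_0+t\|y'-y''\|_1\le\Lambda K(t,c'-c)+L\Lambda K(t,x'-x).$$

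Since $K(t,c'-c)\le K(t,y'-y)+LK(t,x'-x)$, the assertion follows. □

On scales of smoothness, nonlinear mappings usually satisfy only tame estimates in the stronger norm (cf. [19]). For the local theorem the following weaker condition is enough.

**DEFINITION 3.3.** *Fix $(\theta,q)$. We call $M$ tamely K-closed with constant $\Lambda\ge1$ if the following holds for all $z,z'\in G$ in some neighborhood of $0$ in $Z_{\theta,q}$ and all $t\in(0,1]$. With*

$$k(s):=\|z'-z\|K(s,z'),\qquad H:=K(t,z'-z)+k(t),$$

*there is $z''\in G$ such that*

$$\|z''-z\|_0\le\Lambda H,\qquad K(s,z'-z'')\le\Lambda\Big(\frac stH+k(s)\Big)\quad\forall s\in(0,t].\tag{3.1}$$

A K-closed multifunction satisfies (3.1) with $k=0$, for all $z,z'\in G$ and all $t>0$. In particular, it is tamely K-closed.

L-subsmoothness enters only through the next lemma, which extends (1.1) approximately to the convex hull of the graph. The proof adapts those of [23, Theorems 4.2 and 4.4] and is valid in every Banach space.

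**LEMMA 3.4.** *Suppose that $M_{\theta,q}$ is L-subsmooth and calm with constant $\kappa$ at $(0,0)$, and put $S:=M_{\theta,q}(0)$. For each $\xi>0$ there is $\delta>0$ with the following property. If $z=(0,u)$ and finitely many $z^m=(y^m,x^m)$ belong to $G$ and have norm less than $\delta$, then every convex combination $(\hat y,\hat x)$ of the $z^m$ satisfies*

$$d(\hat x,S)\le\kappa\|\hat y\|+\xi\max_m\|z^m-z\|.$$

*Proof.* Put $D:=\max_m\|z^m-z\|\le2\delta$ and let $\alpha\in(0,1)$. Ekeland's principle, started at $u$, gives $w\in S$ that satisfies $\|\hat x-w\|\le\|\hat x-u\|\le D$ and minimizes

$$\varphi(x):=\|\hat x-x\|+\alpha\|x-w\|$$

on $S$. In particular, $\|w\|\le3\delta$.

The function $\varphi$ is $(1+\alpha)$-Lipschitz. For small $\delta$, calmness therefore makes $(0,w)$ a local minimizer of $\varphi(x)+(1+\alpha)\kappa\|y\|$ on $\mathrm{Gr}(M_{\theta,q})$. By Clarke's optimality condition [4, Corollary to Proposition 2.4.3], the negative of some subgradient of this convex function is a Clarke normal to the graph at $(0,w)$. This normal $(v^*,w^*)$ satisfies

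$$\|v^*\|\le(1+\alpha)\kappa,\qquad\|w^*\|\le2,\qquad\langle w^*,\hat x-w\rangle\ge(1-\alpha)\|\hat x-w\|.$$

We have $\|y^m\|+\|x^m-w\|\le4D$. Apply (2.1) with $\eta=\xi/(8(\kappa+1))$ to $(v^*,w^*)/(2\kappa+2)$. For small $\delta$, independent of $\alpha$, this gives

$$\langle v^*,y^m\rangle+\langle w^*,x^m-w\rangle\le\xi D.$$

Taking the convex combination, we obtain $(1-\alpha)d(\hat x,S)\le(1+\alpha)\kappa\|\hat y\|+\xi D$. Let $\alpha\to0$. □

## 4. Calmness on interpolation scales.

Fix $\theta\in(0,1)$ and $q\in[1,\infty]$, and put $S:=M_{\theta,q}(0)$. We treat a global and a local hypothesis together.

**(G)** $M$ is K-closed with constant $\Lambda$, and $M_{\theta,q}$ is globally calm with constant $\kappa$. Either $q<\infty$ and $\nu:=q$, or $G$ is convex and $\nu:=1$.

**(L)** $M$ is tamely K-closed with constant $\Lambda$, and $M_{\theta,q}$ is calm at $(0,0)$ with constant $\kappa$. Either $q<\infty$ and $\nu:=q$, or $M_{\theta,q}$ is L-subsmooth at $(0,0)$ and $\nu:=1$.

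In both cases set

$$\gamma:=\min\{\theta,1-\theta\},\qquad\varepsilon_0:=\Big(\frac{\gamma}{64\Lambda(\kappa+1)}\Big)^{\nu}.\tag{4.1}$$

### 4.1. Successive correction of a solution.

Let $0<\varepsilon\le\varepsilon_0$, and use the notation (2.2). Since $R\ge1/(2\varepsilon)$,

$$R^{1/\nu}\ge32\Lambda(\kappa+1)/\gamma.\tag{4.2}$$

The key step replaces a solution by one that approximates $x$ better on fine scales.

**LEMMA 4.1.** *Let $z=(0,u)$ and $z'=(y,x)$ belong to $G\cap Z_{\theta,q}$, with $y\ne0$. Under* (G), *let $N\in\mathbb Z$ and $\beta:=0$. Under* (L), *let $N\ge0$ and $\beta:=\Lambda\|z'-z\|T_N(z')$, and let $z,z'$ lie in a sufficiently small neighborhood of $0$, independent of $N$. Put*

$$T:=T_N(z'-z),\qquad f:=(\kappa+2)(T_N(y)+\beta).$$

*Then there is $u^+\in S$ such that*

$$T_{N+R}(z'-(0,u^+))\le T/4+f,\qquad\|u^+-u\|\le2T+f.\tag{4.3}$$

*Proof.* Let $b_n:=0$ under (G) and $b_n:=\|z'-z\|a_n(z')$ under (L). Put

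$$c_n:=a_n(z'-z)+b_n,\qquad\omega_n:=2^{-\gamma|n|},\qquad J:=\{N,\dots,N+R-1\}.$$

Then $\sum_n\omega_n\le4/\gamma$ and $\|(c_m)_{m\in J}\|_{\ell^q}\le T+\beta$. Also $T>0$, because $y\neq0$.

*Step 1: cuts.* For $m\in J$, let $z^m=(y^m,x^m)\in G$ be given by (3.1) with $t=2^{-m}$, taking $k=0$ under (G). Since $H=2^{-m\theta}c_m$,

$$\begin{aligned}a_n(z^m-z)&\le\Lambda\omega_{n-m}c_m&&(n\le m),\\ a_n(z'-z^m)&\le\Lambda\omega_{n-m}c_m+\Lambda b_n&&(n>m).\end{aligned}\tag{4.4}$$

The first component of $z$ is zero. Hence the triangle inequality gives, for every $n$,

$$\begin{aligned}a_n(z^m-z)&\le\Lambda\omega_{n-m}c_m+\mathbf 1_{n\ge N}\,(a_n(z'-z)+\Lambda b_n),\\ a_n(y^m)&\le\Lambda\omega_{n-m}c_m+\mathbf 1_{n\ge N}\,(a_n(y)+\Lambda b_n).\end{aligned}\tag{4.5}$$

In particular, $z^m\in Z_{\theta,q}$ and

$$\|z^m-z\|\le(1+4\Lambda/\gamma)(T+\beta).\tag{4.6}$$

Under (L), the points $z^m$ are thus uniformly close to $0$ when $z$ and $z'$ are.

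*Step 2: choice of a cut.* We define a probability vector $(\lambda_m)_{m\in J}$. In the first alternative of (G) or (L), it is the point mass at an index minimizing $c_m$. In the convex or L-subsmooth alternative, it is uniform. In either case,

$$\|(\lambda_mc_m)\|_{\ell^q}\le R^{-1/\nu}(T+\beta).$$

Let $E$ be the $\ell^q$ norm of $(\Lambda\sum_m\lambda_mc_m\omega_{n-m})_{n\in\mathbb Z}$. Young's inequality and (4.2) give

$$(\kappa+1)E\le(T+\beta)/8.\tag{4.7}$$

Put $(\hat y,\hat x):=\sum_m\lambda_mz^m$. By (4.4) and (4.5),

$$\|\hat y\|\le E+T_N(y)+\beta,\qquad\|\hat x-u\|\le E+T+\beta,\qquad T_{N+R}(x-\hat x)\le E+\beta.\tag{4.8}$$

*Step 3: return to $S$.* There is $u^+\in S$ with

$$\|\hat x-u^+\|\le\kappa\|\hat y\|+(T+\beta)/8.\tag{4.9}$$

Indeed, if $\lambda$ is a point mass or $G$ is convex, then $(\hat y,\hat x)\in G$ and calmness applies. In the L-subsmooth alternative, use (4.6) and Lemma 3.4 with $\xi=1/(16(1+4\Lambda/\gamma))$.

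Combining (4.7)–(4.9), we get

$$\begin{aligned}T_{N+R}(z'-(0,u^+))&\le T_N(y)+T_{N+R}(x-\hat x)+\|\hat x-u^+\|\\&\le(\kappa+1)(T_N(y)+\beta)+(T+\beta)/4\le T/4+f\end{aligned}$$

and

$$\|u^+-u\|\le\tfrac54(T+\beta)+\kappa(T_N(y)+\beta)\le2T+f.\qquad\square$$

Keep $z'$ fixed and start from some $u_0\in S$. Apply Lemma 4.1 successively at $N_0,N_1,\dots$, for as long as its hypotheses hold. This produces points $z_k=(0,u_k)$. Let $f_k$ be the value of $f$ in the step from $z_k$ to $z_{k+1}$.

**LEMMA 4.2.** *Put $A:=\|z'-z_0\|$. After $k$ steps,*

$$\|z'-z_k\|\le17A+36[(f_j)_{j<k}].\tag{4.10}$$

*If the process continues indefinitely and $[f]<\infty$, then $u_k$ converges in $X_{\theta,q}$ to some $u\in S$, and*

$$\|x-u\|+[x-u]_N\le35A+76[f].\tag{4.11}$$

*Proof.* Put $t_k:=T_{N_k}(z'-z_k)$ and $d_k:=\|u_{k+1}-u_k\|$. By (4.3),

$$t_0\le A,\qquad t_{k+1}\le t_k/4+f_k,\qquad d_k\le2t_k+f_k.$$

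Since $\rho\le2$, every finite run satisfies $[t]\le A+[t]/2+2[f]$. Hence

$$[t]\le2A+4[f],\qquad[d]\le4A+9[f],$$

and these bounds pass to infinite runs. By (2.3), the sums $D_k:=\sum_{j\ge k}d_j$ satisfy

$$D_0\le[D]\le16A+36[f].$$

This proves (4.10) and the convergence of $u_k$. The limit lies in $S$ because $S$ is closed. Finally, $\|x-u\|\le A+D_0$ and $T_{N_k}(x-u)\le t_k+D_k$, which give (4.11). □

### 4.2. Global calmness.

**THEOREM 4.3.** *Suppose that* (G) *holds. Let $0<|\sigma-\theta|\le\varepsilon_0$, $p\in[1,\infty]$, and*

$$\kappa':=1216(\kappa+2)\,|\sigma-\theta|^{-|1/p-1/q|}.$$

*Then*

$$\inf_{u\in S}\|x-u\|_{\sigma,p}\le\kappa'\|y\|_{\sigma,p}\qquad\forall(y,x)\in G\cap Z_{\theta,q}.\tag{4.12}$$

*If $p<\infty$, then $M_{\sigma,p}$ is globally calm with constant $\kappa'$.*

*Proof.* Reversing the couples if necessary, we assume that $\varepsilon:=\sigma-\theta>0$. For (4.12), we may also assume that $0<\|y\|_{\sigma,p}<\infty$.

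Run the correction process from $u_0=0$ with an arbitrary $N\in\mathbb Z$. Here $[f]=(\kappa+2)[y]_N$, which is finite by (2.4). By (4.11), (2.5), (2.4), and $R\le1/\varepsilon$, the limit $u\in S$ satisfies

$$\|x-u\|_{\sigma,p}\le140R\,2^{\varepsilon N}\|(y,x)\|+\kappa'\|y\|_{\sigma,p}.$$

Letting $N\to-\infty$ proves (4.12).

Now let $p<\infty$ and $z'\in G\cap Z_{\sigma,p}$. Let $z^m$ be given by Definition 3.1 for the points $0,z'$ and $t=2^{-m}$. Denote by $a'_n$ and $\omega'_n$ the quantities $a_n$ and $\omega_n$ formed with $\sigma$ in place of $\theta$. As in (4.4),

$$a'_n(z'-z^m)\le\Lambda\omega'_{n-m}a'_m(z')+\mathbf 1_{n\le m}\,a'_n(z').$$

Thus $z^m\to z'$ in $Z_{\sigma,p}$ as $m\to-\infty$. Moreover, $z^m\in Z_{\theta,q}$, since

$$a_n(z^m)\le\min\{2^{n\theta}\|z^m\|_0,\ 2^{-n\varepsilon}\|z^m\|_{\sigma,p}\}.$$

Hence (4.12) applies to $z^m=(y^m,x^m)$. Any $u\in S$ at finite $(\sigma,p)$-distance from $x^m$ belongs to $M_{\sigma,p}(0)$. So the calmness inequality for $M_{\sigma,p}$ holds at $z^m$, and by continuity it holds at $z'$. □

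**COROLLARY 4.4.** *Let $M$ be K-closed and $1\le q<\infty$. Then*

$$\Theta(M):=\{\theta\in(0,1):\ M_{\theta,q}\text{ is globally calm}\}$$

*is open and does not depend on $q$.*

*Proof.* Theorem 4.3 with $p=q$ gives openness.

Let $M_{\theta,q}$ be globally calm and let $1\le p<2q$. For small $\varepsilon>0$, the multifunction $M_{\theta+\varepsilon,p}$ is globally calm with a constant of order $\varepsilon^{-|1/p-1/q|}$. Apply Theorem 4.3 again, now at $(\theta+\varepsilon,p)$. The radius (4.1) is at least $c\,\varepsilon^{|1-p/q|}$, with $c>0$ independent of $\varepsilon$. Since $|1-p/q|<1$, this exceeds $\varepsilon$ when $\varepsilon$ is small. Therefore $M_{\theta,p}$ is globally calm. Repeating the argument reaches every finite $p$. □

For the inverse of a linear operator bounded on the couple, Corollary 4.4 says that having closed range is an open property of $\theta$, whatever the kernel and cokernel are. The nonlinear form of Sneiberg's theorem also follows.

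**COROLLARY 4.5.** *Let $g$ be Lipschitz on the couple, $g(0)=0$, and $q<\infty$. Suppose that $g:X_{\theta,q}\to Y_{\theta,q}$ is globally metrically regular, that is,*

$$d(x,g^{-1}(y))\le\kappa\|g(x)-y\|\qquad\forall x\in X_{\theta,q},\ y\in Y_{\theta,q}.$$

*Then $g:X_{\sigma,p}\to Y_{\sigma,p}$ is globally metrically regular for all $\sigma\ne\theta$ close to $\theta$ and all $p<\infty$. If the first mapping is a bi-Lipschitz bijection, so is the second.*

*Proof.* The spaces $V:=X_{\theta,q}\cap X_{\sigma,p}$ and $W:=Y_{\theta,q}\cap Y_{\sigma,p}$ are dense in $X_{\sigma,p}$ and $Y_{\sigma,p}$, and $g(V)\subset W$.

Given $y\in W$, choose $u_0\in X_{\theta,q}$ with $g(u_0)=y$. By Proposition 3.2(ii), estimate (4.12) applies to $v\mapsto\{x: g(u_0+x)-y+v=0\}$, with constants independent of $y$. So for each $x\in V$ there is $u\in V$ with

$$g(u)=y,\qquad\|x-u\|_{\sigma,p}\le2\kappa'\|g(x)-y\|_{\sigma,p}.\tag{4.13}$$

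Now let $x\in V$ and $y\in Y_{\sigma,p}$. Choose $y_k\in W$ converging to $y$, with $y_0=g(x)$ and with $\sum_k\|y_{k+1}-y_k\|_{\sigma,p}$ arbitrarily close to $\|y-g(x)\|_{\sigma,p}$. Successive use of (4.13) gives a Cauchy sequence in $X_{\sigma,p}$ whose limit solves $g(u)=y$. This proves the regularity estimate with constant $2\kappa'$ for $x\in V$, and density extends it to $X_{\sigma,p}$.

If $g$ is injective on $X_{\theta,q}$, take $y=g(x')$ with $x'\in V$ in (4.13). This gives a lower Lipschitz bound on $V$, and hence on $X_{\sigma,p}$. □

### 4.3. Calmness at a point.

**THEOREM 4.6.** *Suppose that* (L) *holds. Let $\theta<\sigma\le\theta+\varepsilon_0$ and $p\in[1,\infty]$, and put $\|\cdot\|_*:=\|\cdot\|_{\theta,q}+\|\cdot\|_{\sigma,p}$. Then there are $C,\delta>0$ such that, for each $(y,x)\in G$ with $\|(y,x)\|_*<\delta$, some $u\in M(0)$ satisfies*

$$\|x-u\|_*\le C\|y\|_*.$$

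*In particular, if both couples are ordered, then $M_{\sigma,p}$ is calm at $(0,0)$.*

*Proof.* We may assume that $y\ne0$. Take $\varepsilon:=\sigma-\theta$, $N:=0$, $z':=(y,x)$, and

$$h:=(\kappa+2)(\|y\|+[y]_0).$$

By (2.4), $h\le C_1\|y\|_*$ and $[z']_0\le C_1\delta$, with $C_1$ independent of $z'$. Choose $\delta$ so small that the following hold:

- calmness applies at $z'$;
- $100(\kappa+2)\Lambda[z']_0\le1$;
- all points of norm at most $\|z'\|+100h$ lie in the neighborhood required in Lemma 4.1.

Choose $u_0\in S$ with $\|x-u_0\|\le(\kappa+1)\|y\|$, so that $A=\|z'-z_0\|\le h$. We claim that the correction process never stops and that $\|z'-z_k\|\le100h$ for all $k$.

Suppose that this bound holds up to index $k$. Then the next step is defined, and

$$[(f_j)_{j\le k}]\le(\kappa+2)\big([y]_0+100\Lambda h[z']_0\big)\le2h.$$

By (4.10), $\|z'-z_{k+1}\|\le89h$. This proves the claim and shows that $[f]\le2h$.

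Now (4.11) gives $u\in S$ with $\|x-u\|+[x-u]_0\le187h$, and (2.5) yields the stated estimate. For ordered couples, $\|\cdot\|_*$ is equivalent to $\|\cdot\|_{\sigma,p}$. □

The next example shows that both values of $\nu$ in (4.1) are optimal. It also shows that convexity and L-subsmoothness cannot be omitted when $q=\infty$.

*Example 4.7.* For $i=0,1$, let $X_i=Y_i$ consist of the real sequences $(x_n)_{n\ge1}$ with $(2^{n(i-1/2)}x_n)\in\ell^1$. By [3, Theorem 5.6.1], the norm of $X_{\sigma,p}$ is equivalent to $\|(2^{n(\sigma-1/2)}x_n)\|_{\ell^p}$. In particular, $X_{1/2,q}=\ell^q$.

Let $P\in\{2,3,\dots,\infty\}$. Put $\mu_n:=1/2$ if $P$ is finite and divides $n$, and $\mu_n:=1$ otherwise. Let $Q$ be either $[0,\infty)$ or $\{0\}\cup\{2^j:j\in\mathbb Z\}$. With $x_0:=0$, define

$$g(x)_n:=(x_n-\mu_nx_{n-1})_++d(x_n,Q),\qquad M(y):=\{x:\ g(x)+y\le0\}.$$

Then $M(0)=\{0\}$. By Proposition 3.2, $M$ is K-closed with a constant independent of $P$.

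Given $x\in\ell^q$, let $\tilde x_n$ be a point of $Q$ nearest to $x_n$. Then

$$\|x-\tilde x\|_{\ell^q}\le\|g(x)\|_{\ell^q},\qquad\|g(\tilde x)\|_{\ell^q}\le2\|g(x)\|_{\ell^q}.$$

Put $\pi_j:=2^{-\lfloor j/P\rfloor}$ for $j\ge0$.

If $Q=[0,\infty)$, then $M$ is convex, hence L-subsmooth, and $\tilde x_n\le\sum_{m\le n}\pi_{n-m}g(\tilde x)_m$. For finite $P$, it follows that $M_{1/2,q}$ is globally calm with $\kappa=O(P)$.

For the other choice of $Q$, the inequality $\tilde x_n>\mu_n\tilde x_{n-1}$ forces $\tilde x_n\ge2\mu_n\tilde x_{n-1}$. Thus $\tilde x_n\le\max\{\mu_n\tilde x_{n-1},2g(\tilde x)_n\}$, and so

$$\tilde x_n\le2\max_{m\le n}\pi_{n-m}g(\tilde x)_m.$$

Therefore $M_{1/2,q}$ is globally calm with $\kappa=O(\|\pi\|_{\ell^q})$. This is $O(P^{1/q})$ for finite $P$, and it is finite for $P=q=\infty$.

In all cases, $M_{\sigma,p}$ is not calm at $(0,0)$ when $\sigma>1/2+1/P$. Indeed, let $x_n:=2^{-j}\pi_n$ for $n\le l$ and $x_n:=0$ afterwards. Then $g(x)=2^{-j}e_1$, where $e_n$ denotes the $n$th unit vector. The ratio $\|x\|_{\sigma,p}/\|g(x)\|_{\sigma,p}$ is independent of $j$ and tends to infinity with $l$. Taking $j$ large puts these points arbitrarily close to the origin.

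*Remark 4.1.* Three further examples mark the limits of the results. The first two use the couple of Example 4.7.

(a) *K-closedness cannot be dropped.* The linear mapping $M$ with $Me_n=e_{2n}$ is an isometry of $\ell^q$, but it is not calm for any $\sigma>1/2$.

(b) *Theorem 4.6 does not extend to weaker norms.* Let $g(x)_n:=\min\{|x_n|,\,|x_n-1|+1/n\}$ and $M:=g^{-1}$. Then $M_{1/2,q}$ is calm at $(0,0)$. For $\sigma<1/2$, however, $e_n\to0$ while $g(e_n)=e_n/n$.

(c) *Every open set $O\subset(0,1)$ equals some $\Theta(M)$.* Let $B$ be a self-adjoint operator on a Hilbert space with spectrum $[0,1]\setminus O$. Let $X_i=Y_i$ consist of the sequences $(x_n)_{n\in\mathbb Z}$ in that space with $(2^{ni}\|x_n\|)\in\ell^2$, and put $g(x)_n:=x_n-2^{-B}x_{n-1}$. On $X_{\sigma,2}$, the Fourier transform turns $g$ into multiplication by $I-\zeta2^{\sigma-B}$, $|\zeta|=1$. This operator is injective, and it is bounded below exactly when $\sigma\in O$. Hence $\Theta(g^{-1})=O$.

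## 5. Application to error bounds in function spaces.

Let $X^p$ and $Y^p$ be $L^p$ spaces of functions with values in Euclidean spaces, over two $\sigma$-finite measure spaces. Write $d_p$ for the distance in the norm of $X^p$.

**THEOREM 5.1.** *Let $1\le p_0<q<p_1\le\infty$. Let $g$ be 1-Lipschitz from the couple $(X^{p_0},X^{p_1})$ to $(Y^{p_0},Y^{p_1})$, with $g(0)=0$. Suppose that*

$$d_q(x,g^{-1}(0))\le\kappa\|g(x)\|_q\qquad\forall x\in X^q.$$

*There are $c,C>0$, depending only on $p_0,p_1,q$, such that*

$$d_p(x,g^{-1}(0))\le C(\kappa+1)\|g(x)\|_p\qquad\forall x\in X^p$$

*whenever $|1/p-1/q|\le c(\kappa+1)^{-q}$. If the functions $g(x)$ are scalar and nonnegative and $g$ is pointwise convex, the range improves to $|1/p-1/q|\le c(\kappa+1)^{-1}$.*

*The same holds for $X^p=W^{1,p}(\Omega;\mathbb R^k)$ on a bounded Lipschitz domain, with constants depending also on $\Omega$ and $k$.*

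*Proof.* If $1/p=(1-\sigma)/p_0+\sigma/p_1$, then $(L^{p_0},L^{p_1})_{\sigma,p}=L^p$ [3, Theorem 5.2.1]. The equivalence constants are independent of the measure and locally bounded in $\sigma$. The corresponding identity for Sobolev spaces follows from [5] by reiteration.

Apply Proposition 3.2 and Theorem 4.3 to $M(y):=\{x:g(x)+y=0\}$, or to $M(y):=\{x:g(x)+y\le0\}$ in the convex case. With $\varepsilon=|\sigma-\theta|$ we have $|1/p-1/q|\le\varepsilon$. Hence the last factor in $\kappa'$ is at most $\varepsilon^{-\varepsilon}\le2$. □

After scaling and translating a solution to the origin, Theorem 5.1 applies to the residual $(Ax-b)_+$ of linear inequalities. It also applies to the residual $\min\{x,Ax+b\}$ of a complementarity problem. The matrix enters only through two operator norms and $\kappa$, so its size and sparsity play no role.

The theorem applies as well to $g(x)=d(\nabla x,Q)$ for any nonempty closed set $Q$ of matrices. Thus the exponents $p\in(1,\infty)$ for which the inclusion $\nabla x\in Q$ has a global error bound in $W^{1,p}(\Omega)$ form an open set. For $Q=SO(n)$ and $p=2$, this error bound is the rigidity estimate of [7].

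Finally, we consider smooth semi-infinite systems, of the kind studied in [10, 23], under Hölder perturbations. Here $q=\infty$, and the proof uses both L-subsmoothness and Definition 3.3.

Let $(\Omega,d)$ be a compact metric space, $Y_0:=C(\Omega;\mathbb R^l)$, and $Y_1:=\mathrm{Lip}(\Omega;\mathbb R^l)$. For $0<s\le1$,

$$K(s,y)\asymp s\|y\|_0+\sup_{\tau,\tau'\in\Omega}\frac{s\,|y(\tau)-y(\tau')|}{s+d(\tau,\tau')}.\tag{5.1}$$

The lower estimate follows from the triangle inequality. For the upper one, let $m$ be the supremum. The componentwise infimal convolution of $y$ with $(m/s)d$ has $(m/s)$-Lipschitz components, each within $m$ of the corresponding component of $y$. By (5.1), $Y_{\theta,\infty}$ is the Hölder space $C^\theta(\Omega;\mathbb R^l)$.

**THEOREM 5.2.** *Let $(X_0,X_1)$ be ordered, and let $A$ be linear and bounded from $X_0$ to $C(\Omega;\mathbb R^k)$ and from $X_1$ to $\mathrm{Lip}(\Omega;\mathbb R^k)$. Let $a\in\mathrm{Lip}(\Omega;\mathbb R^k)$, and let $\psi:\mathbb R^k\to\mathbb R^l$ have bounded continuous derivatives of orders one to three. Let $Q\subset\mathbb R^l$ be a product of copies of $(-\infty,0]$ and $\{0\}$. Define*

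$$g(x):=\psi\circ(a+Ax),\qquad M(y):=\{x:\ g(x)(\tau)+y(\tau)\in Q\ \ \forall\tau\in\Omega\},$$

*and suppose that $0\in M(0)$. If $M_{\theta,\infty}$ is calm at $(0,0)$, then so is $M_{\sigma,\infty}$ for all $\sigma>\theta$ sufficiently close to $\theta$.*

*Proof.* The mapping $g:X_0\to Y_0$ is Lipschitz, so $G$ is closed. For $\phi=\psi$ and for $\phi=\psi'$, the mean value theorem gives

$$|\phi(\alpha)-\phi(\alpha-v)-\phi(\alpha')+\phi(\alpha'-v')|\le C(|v-v'|+|v|\,|\alpha-\alpha'|).\tag{5.2}$$

With $\phi=\psi'$, this shows that composition with $\psi'$ is locally Lipschitz on $C^\theta$. Since $C^\theta$ is a Banach algebra, $g:X_{\theta,\infty}\to Y_{\theta,\infty}$ is continuously differentiable. By [23, Proposition 3.3(iii)], the sum of a smooth mapping and a fixed closed convex set is a subsmooth multifunction. Hence $M_{\theta,\infty}$ is L-subsmooth at $(0,0)$.

It remains to verify Definition 3.3. By (5.1) and (5.2) with $\phi=\psi$,

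$$K(s,g(x')-g(x))\le C\big(K(s,x'-x)+\|x'-x\|_0K(s,x')\big),\qquad0<s\le1.\tag{5.3}$$

Here the contribution of $a$ has been absorbed by means of $s\|x'-x\|_0\le CK(s,x'-x)$.

Let $z=(y,x)$ and $z'=(y',x')$ belong to $G\cap Z_{\theta,\infty}$. Let $0<t\le1$, and let $k(\cdot)$ and $H$ be as in Definition 3.3. Put $c:=g(x)+y$ and $c':=g(x')+y'$. Since $\|\cdot\|_0\le C\|\cdot\|$ for ordered couples, (5.3) gives $K(t,c'-c)\le CH$.

For each inequality component, write $c'-c=d_0+d_1$ with $\|d_0\|_0+t\|d_1\|_1\le CH$, and put $c'':=c+d_0-\|d_0\|_0\le0$. For each equality component, put $c'':=0$. Then $c''$ takes values in $Q$, and

$$\|c''-c\|_0+t\|c'-c''\|_1\le CH.$$

Next write $x'-x=v_0+v_1$ with $\|v_0\|_0+t\|v_1\|_1\le2K(t,x'-x)$. Then $\|v_1\|_0\le3\|x'-x\|_0$. Put

$$x'':=x+v_0,\qquad z'':=(c''-g(x''),x'')\in G.$$

Since $g:X_0\to Y_0$ is Lipschitz, $\|z''-z\|_0\le CH$. For $s\le t$, estimate (5.3) applied to $x''$ and $x'$ yields

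$$K(s,z'-z'')\le s\|c'-c''\|_1+Cs\|v_1\|_1+C\|v_1\|_0K(s,x')\le C\Big(\frac stH+k(s)\Big).$$

Thus (L) holds, and Theorem 4.6 applies. □
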